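# Sharp Transfer Bounds between Context Lengths in Learning to Learn In-context

Claude

*Autonomous unpublished manuscript*

## Abstract

An in-context learner is often trained with one number of shots and used with another. For learners that are Lipschitz in the Wasserstein geometry, existing guarantees charge the full sampling error of the shorter context for this change. We determine how far they can be improved. For every distribution $\rho$ on a compact metric space and all $k,j\ge1$, the lifted Wasserstein distance between the laws of the empirical measures of $k$ and $k+j$ i.i.d. samples equals, up to absolute constants,
$$\frac{j}{k+j}\big(e_j(\rho)+w_k(\rho)\big).$$
Here $e_j$ is the error of the best equal-weight $j$-point approximation, and $w_k$ is the expected error of a random $k$-point sample. This gives a transfer bound for arbitrary meta distributions. For the square loss on $[0,1]$ and the worst Lipschitz predictor, the bound has the right order for every pair of individual tasks. On $[0,1]^d$ with $d\ge3$ and $j\le k$, that worst change of risk has order $j^{1-1/d}/k$ for every meta distribution on uniformly bounded densities. On Euclidean domains, the lower bounds hold already for encoders of unrestricted size with one attention layer.

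## 1 Introduction

Transformers can solve a new task from a few labeled examples placed in their input [Brown et al., 2020], and they can be meta-trained for this purpose [Kirsch et al., 2022, Müller et al., 2022]. Mroueh [2023] proposed a statistical theory of such meta-learners. A context is represented by its empirical measure, and the learner is assumed to be Lipschitz in the Wasserstein distance. Contexts of all lengths then lie in one metric space, so one can ask how the risk depends on the number of shots.

Theorem 3 of [Mroueh, 2023] bounds this dependence using the batched Wasserstein cost of [Fatras et al., 2020]. Even when the task is unchanged, that cost is at least the sampling error of the shorter context. For a bounded density in dimension $d\ge3$, it has order $k^{-1/d}$ whether we add one example to a $k$-shot context or infinitely many. Later bounds for in-context learning [Liu et al., 2026] and for size generalization [Levin et al., 2025] also contain the sampling errors at the lengths being compared.

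This leaves two questions. *How much can the risk of a Wasserstein-Lipschitz learner change between $k$ and $k+j$ shots? Which properties of the task determine the answer?*

The answer depends on arithmetic as well as on sampling error. For a fair coin, one more example changes the law of the context by order $1/k$, while two more examples change it only by order $k^{-3/2}$. In general, the $j$ new examples cost what they would cost if they were placed at optimal quantization points, although they are drawn at random.

Our contributions are as follows. (1) In Section 3 we determine, up to absolute constants, the lifted Wasserstein distance between contexts of any two lengths, for every task on every compact metric space. (2) In Section 4 we deduce a transfer bound with no batched Wasserstein term. For the square loss we prove matching lower bounds for every pair of tasks, and we find the worst-case rates on the cube in every dimension. (3) In Section 5 we show that restricting to Lipschitz encoder transformers of arbitrary size does not improve these rates.

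## 2 Preliminaries on Optimal Transport

Let $(\mathcal Z,d_{\mathcal Z})$ be a compact metric space of diameter $D$. For a signed measure $\sigma$ of total mass zero, put
$$\|\sigma\|=\sup\{\sigma(g):\ g \text{ is 1-Lipschitz}\},\qquad \sigma(g)=\int g\,d\sigma .$$
By Kantorovich–Rubinstein duality, $W_1(\mu,\nu)=\|\mu-\nu\|$ on $\mathcal P(\mathcal Z)$. The *lifted Wasserstein distance* on $\mathcal P(\mathcal P(\mathcal Z))$ is
$$\mathcal W(\mathbb P,\mathbb Q)=\min_{\gamma\in\Gamma(\mathbb P,\mathbb Q)}\int W_1\,d\gamma=\sup_F\Big|\int F\,d\mathbb P-\int F\,d\mathbb Q\Big|, \tag{1}$$
where $\Gamma$ is the set of couplings and $F$ ranges over the 1-Lipschitz functions on $(\mathcal P(\mathcal Z),W_1)$.

For a task $\rho\in\mathcal P(\mathcal Z)$ and i.i.d. $Z_t\sim\rho$, write $S_n=\sum_{t\le n}\delta_{Z_t}$ and $\hat\rho_n=S_n/n$. We denote the law of $\hat\rho_n$ by $\rho^{(n)}$, or by $\mathbb P^{(n)}$ when $\rho$ is first drawn from a meta distribution $\mathbb P$. The *sampling error* and the *equal-weight quantization error* are
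$$w_n(\rho)=\mathbb E\,W_1(\hat\rho_n,\rho),\qquad e_n(\rho)=\min_{c_1,\dots,c_n\in\mathcal Z}W_1\Big(\rho,\frac1n\sum_{a=1}^n\delta_{c_a}\Big).$$
The points $c_a$ may repeat. Since $e_n$ is the distance to a set, it is 1-Lipschitz. Throughout, $K=k+j$.

## 3 Changing the Number of Shots: Single Task Setting

Define
$$\Phi_{k,j}(\rho)=\frac{j}{k+j}\big(e_j(\rho)+w_k(\rho)\big),\qquad \Phi_{k,0}=0 .$$

**Theorem 1 (Distance between Context Lengths).** *For every compact metric space $\mathcal Z$, every $\rho\in\mathcal P(\mathcal Z)$ and all $k,j\ge1$,*
$$\frac1{360}\,\Phi_{k,j}(\rho)\ \le\ \mathcal W\big(\rho^{(k)},\rho^{(k+j)}\big)\ \le\ 4\,\Phi_{k,j}(\rho).$$

For $j\le k$ there are two obvious couplings to compare with. Independent contexts give the batched Wasserstein cost, of order $w_k$. Appending $j$ fresh examples to the shorter context gives order $\frac jk w_j$. Neither is optimal in general. For the uniform law on $[0,1]$ and $j\asymp\sqrt k$, they give $k^{-1/2}$ and $k^{-3/4}$, whereas the true order is $k^{-1}$.

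For the fair coin, $e_1=1/2$, $e_2=0$ and $w_k\asymp k^{-1/2}$. This gives the example in the introduction, and shows that the distance is not monotone in $j$.

To prove the upper bound, we replace the $j$ new examples by a stratified sample, one example at a time. The learner cannot tell which examples were stratified, and this cancels most of the cost of each replacement.

The lower bound starts from the fact that a $k$-shot context gives every set a mass in $\frac1k\mathbb Z$.

**Lemma 1 (Integrality).** *Let $k,j\ge1$, $\mu=\frac1K\sum_{t\le K}\delta_{z_t}$ and $r_t=\min_{s\ne t}d_{\mathcal Z}(z_s,z_t)$. Then*
$$e_k(\mu)\ge\frac j{2k}\,e_j(\mu)\qquad\text{and}\qquad e_k(\mu)\ge\frac j{2K}\cdot\frac1K\sum_{t\le K}r_t .$$

The first inequality accounts for the quantization term. The second accounts for the sampling term when nearest neighbors are far apart. When they are close, we show that $w_n$ must decrease at a definite rate, and a convex test function detects the decrease.

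**Corollary 1 (Two Tasks and Two Lengths).** *For all $\rho,\rho'\in\mathcal P(\mathcal Z)$, $k\ge1$ and $j\ge0$,*
$$\frac{W_1(\rho,\rho')+\Phi_{k,j}(\rho)}{1080}\le\mathcal W\big(\rho^{(k)},\rho'^{(k+j)}\big)\le W_1(\rho,\rho')+4\Phi_{k,j}(\rho).$$

## 4 Changing the Number of Shots: Meta-Learning Setting

We now adopt the setting of [Mroueh, 2023]. Let $\mathcal Z=\mathcal X\times\mathcal Y$ with $d_{\mathcal Z}^2=d_{\mathcal X}^2+d_{\mathcal Y}^2$. The $k$-shot risk of a predictor $f:\mathcal P(\mathcal Z)\times\mathcal X\to\mathcal Y$ is
$$\mathcal R^V_{k,\mathbb P}(f)=\mathbb E_{\rho\sim\mathbb P}\,\mathbb E_{(x,y)\sim\rho}\,\mathbb E\,V\big(y,f(\hat\rho_k,x)\big),$$
where the query and the context are independent given $\rho$.

**Assumption 1.** *The loss satisfies $|V(y_1,y_1')-V(y_2,y_2')|\le L_V\sqrt{d_{\mathcal Y}^2(y_1,y_2)+d_{\mathcal Y}^2(y_1',y_2')}$.*

**Assumption 2.** *The predictor satisfies $d_{\mathcal Y}(f(\mu,x),f(\mu',x'))\le L_{\mathcal F}\big(d_{\mathcal X}(x,x')+W_1(\mu,\mu')\big)$.*

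**Theorem 2 (Transfer across Tasks and Lengths).** *Under Assumptions 1 and 2, for all $\mathbb P,\mathbb Q$, $k\ge1$ and $j\ge0$,*
$$\big|\mathcal R^V_{k,\mathbb P}(f)-\mathcal R^V_{k+j,\mathbb Q}(f)\big|\le L_V(1+2L_{\mathcal F})\,\mathcal W(\mathbb P,\mathbb Q)+4L_VL_{\mathcal F}\,\mathbb E_{\rho\sim\mathbb P}\Phi_{k,j}(\rho).$$

In particular, few-shot transfer does not require a small batched Wasserstein cost.

For the remaining results, take $\mathcal Y=[0,1]$ and $V(y,y')=(y-y')^2$. Define the *transfer gap*
$$\mathcal G(\mathbb P,k;\mathbb Q,K)=\sup_f\big|\mathcal R^V_{k,\mathbb P}(f)-\mathcal R^V_{K,\mathbb Q}(f)\big|,$$
where $f$ ranges over the predictors satisfying Assumption 2 with $L_{\mathcal F}=1$.

**Theorem 3 (Optimality for the Square Loss).** *For all $\mathbb P,\mathbb Q$, $k\ge1$ and $j\ge0$,*
$$\mathcal G(\mathbb P,k;\mathbb Q,K)\ge\frac1{16D}\,\mathcal W\big(\mathbb P^{(k)},\mathbb Q^{(K)}\big).$$
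*Consequently, for every pair of tasks, with constants depending only on $D$,*
$$\mathcal G(\delta_\rho,k;\delta_{\rho'},k+j)\asymp W_1(\rho,\rho')+\Phi_{k,j}(\rho).$$

**Corollary 2 (Quantitative Rates for the Square Loss).** *Let $1\le j\le k$.*

1. *If $\mathcal Z=[0,1]^d$, then, with constants depending only on $d$,*
$$\sup_{\mathbb P}\mathcal G(\mathbb P,k;\mathbb P,k+j)\asymp\begin{cases}1/k+j/k^{3/2},& d=1,\\[2pt] \sqrt j/k+j\sqrt{\log(k+1)}/k^{3/2},& d=2,\\[2pt] j^{1-1/d}/k,& d\ge3.\end{cases}$$
2. *Let $\mathcal Z=[0,1]^d$ with $d\ge3$, and suppose that $\mathbb Q$-almost every task has a density bounded by $B$. Then there is $c_{d,B}>0$ such that, for every $\mathbb P$,*
$$\mathcal G(\mathbb P,k;\mathbb Q,k+j)\ge c_{d,B}\,j^{1-1/d}/k .$$
3. *If $\mathbb P$-almost every task is supported on $q$ balls of radius $\tau$ (the clusterable case of [Weed and Bach, 2019]), then, with an absolute constant,*
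$$\mathcal G(\mathbb P,k;\mathbb P,k+j)\lesssim \frac{Dq}{k}+\frac{Dj\sqrt q}{k^{3/2}}+\frac{\tau j}{k}.$$

By part 2, no choice of the training meta distribution at length $k$ removes the gap at length $k+j$. Taking $\mathbb P=\mathbb Q$ in parts 1 and 2 gives the order $j^{1-1/d}/k$ for each such meta distribution.

**Remark 1.** We do not claim that Theorem 2 is tight for every mixture of tasks. For coins with uniformly distributed bias, the frequency of heads in $n$ shots is uniform on $\{0,\frac1n,\dots,1\}$. Then $\mathcal W(\mathbb P^{(k)},\mathbb P^{(2k)})=O(1/k)$, while $\mathbb E\Phi_{k,k}\asymp k^{-1/2}$. Mijoule et al. [2016] study this smoothing effect.

## 5 Lower Bounds for Encoder Transformers

Encoder transformers without positional encoding satisfy Assumption 2 under the conditions of [Mroueh, 2023, Liu et al., 2026]. We follow the convention of Liu et al. [2026], in which the query attends to the context examples only.

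Call $f$ a *one-layer encoder* if it consists of a token-wise ReLU network, one softmax attention head and a ReLU readout network. When the query matrix is zero, attention is uniform. This class therefore contains every predictor
$$f(\mu,x)=\psi\big(\mu(g_1),\dots,\mu(g_N)\big) \tag{2}$$
in which $\psi,g_1,\dots,g_N$ are ReLU networks.

**Proposition 1.** *Suppose that $\mathcal Z\subset\mathbb R^d$ carries the Euclidean metric. Theorem 3 and Corollary 2 remain true when the supremum defining $\mathcal G$ is restricted to one-layer encoders, of unrestricted size, that satisfy Assumption 2 with $L_{\mathcal F}=1$.*

A better guarantee for transformers must therefore use more than their Lipschitz constant, for example their size, their smoothness or the way they are trained.

## 6 Conclusion

For a single task, the distance between contexts of two lengths is determined up to constants by two quantities: the quantization error at the difference of the lengths, and the sampling error at the shorter length. The resulting transfer bound has optimal order for every pair of tasks under the square loss.

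Two questions remain open. One is a formula valid for every meta distribution, which would have to include the smoothing in Remark 1. The other is how large an encoder must be to attain the lower bound.

## A Supplementary Material

### A.1 Related Work: Laws of Empirical Measures

**Equal and infinite sample sizes.** Bobbia et al. [2021] prove that $\mathcal W(\rho^{(n)},\rho'^{(n)})=W_1(\rho,\rho')$. The case $j=0$ of Corollary 1 follows from their result, and the task-shift term of Theorem 2 uses the same coupling. Mijoule et al. [2016] compare $\mathbb P^{(n)}$ with $\mathbb P$ for binary sequences. The point process metric of Barbour and Brown [1992] is also a lifted matching distance, but it places configurations of different sizes at maximal distance. We know of no earlier two-sided estimate for two arbitrary finite sample sizes on a general metric space.

**Tools.** Equal-weight quantization is studied in [Chevallier, 2018, Xu and Berger, 2019]. Our upper bound combines Lindeberg's replacement scheme with an exchangeable pair, as in Stein's method. The second half of Lemma 1 adapts the disjoint "control zone" bounds for matchings [Jünger and Pulleyblank, 1995]. Proposition 1 is a standard min–max approximation; see [Anil et al., 2019] for Lipschitz networks and [Furuya et al., 2026] for Lipschitz transformers.

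### A.2 Proofs of Section 3

Fix $\rho$, and write $\Delta=\mathcal W(\rho^{(k)},\rho^{(K)})$, $w_n=w_n(\rho)$ and $e_j=e_j(\rho)$. For $n\ge2$ let
$$\eta_n=\mathbb E\min_{2\le t\le n}d_{\mathcal Z}(Z_1,Z_t),$$
which is nonincreasing in $n$.

For deterministic weights $p_t$ summing to one, averaging over permutations and using convexity gives
$$\mathbb E\Big\|\sum_{t\le n}p_t\delta_{Z_t}-\rho\Big\|\ge w_n. \tag{3}$$
Allowing zero weights shows that $w_n$ is nonincreasing.

*Proof of the upper bound in Theorem 1.* Let $F$ be 1-Lipschitz on $\mathcal P(\mathcal Z)$. For positive measures of mass $K$, put $G(M)=KF(M/K)$. Then $|G(M)-G(M')|\le\|M-M'\|$.

**Step 1: Stratification.** An optimal coupling in the definition of $e_j$ gives probability measures $\rho_a$ with
$$\rho=\frac1j\sum_{a=1}^j\rho_a,\qquad \frac1j\sum_{a=1}^j\int d_{\mathcal Z}(z,c_a)\,d\rho_a(z)=e_j .$$
Draw independent points $U_a\sim\rho_a$. The triangle inequality through $\delta_{c_a}$ gives
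$$\frac1j\sum_{a=1}^j\mathbb E\|\delta_{U_a}-\rho_a\|\le2e_j. \tag{4}$$

Generate each $Z_t$ by drawing a uniform label $\ell_t\in[j]$ and then $Z_t\sim\rho_{\ell_t}$. Let $A_i$ be a uniform $i$-element subset of $[j]$. The pairs $(\ell_t,Z_t)$, the points $U_a$ and the set $A_i$ are independent. Write $T_A=\sum_{a\in A}\delta_{U_a}$ and
$$\phi_i=\mathbb E\,G(S_{K-i}+T_{A_i}),\qquad 0\le i\le j .$$
Then $\phi_0=K\,\mathbb EF(\hat\rho_K)$. Since $K\hat\rho_k=S_k+j\hat\rho_k$, (4) gives
$$|\phi_j-K\,\mathbb EF(\hat\rho_k)|\le\mathbb E\|T_{[j]}-j\hat\rho_k\|\le2je_j+jw_k. \tag{5}$$

**Step 2: One replacement.** Fix $1\le i\le j$. Put $n=K-i+1>k$, $A=A_i$, $\bar T=T_A/i$ and $M=S_n+T_A$. The measure $M$ has mass $K+1$. On its support, define the random function
$$g(z)=G(M-\delta_z).$$
This function is 1-Lipschitz and depends on the random variables only through $M$.

Removing a point $Z_t$ from $M$ gives the law defining $\phi_i$. Removing $U_a$, with $a$ uniform in $A$, gives the law defining $\phi_{i-1}$. Hence
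$$\phi_i-\phi_{i-1}=\frac1n\sum_{t\le n}\mathbb E\big[g(Z_t)-\bar T(g)\big]. \tag{6}$$

We claim that
$$\mathbb E\big[\mathbf 1_{\{\ell_t\notin A\}}\big(g(Z_t)-\bar T(g)\big)\big]=0. \tag{7}$$
This is trivial if $i=j$. Otherwise, draw $a$ uniformly from $A$, so that $\bar T(g)$ can be replaced by $g(U_a)$. Condition on the event $\ell_t\notin A$, on $A'=A\setminus\{a\}$, on $(U_b)_{b\in A'}$ and on $(Z_s)_{s\ne t}$.

The pair $(a,\ell_t)$ is then uniform among ordered pairs of distinct elements of $[j]\setminus A'$. Given this pair, $(U_a,Z_t)$ has law $\rho_a\otimes\rho_{\ell_t}$. So $(U_a,Z_t)$ is conditionally exchangeable. Exchanging the two points leaves $M$, and hence $g$, unchanged. This proves (7).

**Step 3: The remaining terms.** Put $\rho_A=\frac1i\sum_{a\in A}\rho_a$. The function $g$ extends to a 1-Lipschitz function on $\mathcal Z$, so (6) and (7) give
$$|\phi_i-\phi_{i-1}|\le\frac1n\,\mathbb E\Big\|\sum_{t\le n}\mathbf 1_{\{\ell_t\in A\}}(\delta_{Z_t}-\rho_A)\Big\|+\mathbb E\|\bar T-\rho_A\| .$$
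The last term is at most $2e_j$, by (4) and the uniformity of $A$.

Let $\mathcal H$ be the $\sigma$-field generated by $A$, the indicators $\mathbf 1_{\{\ell_t\in A\}}$, and the points $Z_t$ with $\ell_t\notin A$. Given $\mathcal H$, each remaining $Z_t$ has law $\rho_A$. The sum inside the first norm therefore equals
$$(S_n-n\rho)-\mathbb E[S_n-n\rho\mid\mathcal H].$$
By Jensen's inequality, its expected norm is at most $2nw_n\le2nw_k$. Thus $|\phi_i-\phi_{i-1}|\le2w_k+2e_j$.

Summing over $i$ and adding (5) gives
$$K\,|\mathbb EF(\hat\rho_K)-\mathbb EF(\hat\rho_k)|\le j(4e_j+3w_k).$$
The upper bound follows from (1). □

*Proof of Lemma 1.* Let $\nu=\frac1k\sum_{b\le k}\delta_{c_b}$ attain $e_k(\mu)$.

An optimal plan from $k\mu$ to $k\nu$ is a nonnegative $K\times k$ matrix with column sums $1$, row sums $k/K\le1$, and cost $ke_k(\mu)$. Consider the polytope of nonnegative matrices with column sums $1$ and row sums at most $1$. By integrality of the bipartite matching polytope, its vertices are the injections $\pi:[k]\to[K]$. Some injection therefore satisfies
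$$\sum_b d_{\mathcal Z}(c_b,z_{\pi(b)})\le ke_k(\mu).$$
For $T=\sum_b\delta_{z_{\pi(b)}}$ we obtain $\|T-k\mu\|\le2ke_k(\mu)$. The measure $K\mu-T$ is a sum of $j$ Dirac masses, so
$$je_j(\mu)\le\|(K\mu-T)-j\mu\|=\|k\mu-T\|\le2ke_k(\mu).$$

For the second inequality, note that the open balls $B(z_t,r_t/2)$ are disjoint. For $0<u<r_t/2$, the ball $B(z_t,u)$ has $\mu$-mass $1/K$ and $\nu$-mass in $\frac1k\mathbb Z$. These masses differ by at least
$$\min\Big\{\frac1K,\ \frac1k-\frac1K\Big\}\ge\frac j{K^2}.$$
Let $s_t(u)$ be the sign of $(\mu-\nu)(B(z_t,u))$, and set
$$g(z)=\sum_t\int_0^{r_t/2}s_t(u)\,\mathbf 1_{\{d_{\mathcal Z}(z,z_t)<u\}}\,du .$$
Each summand is 1-Lipschitz and vanishes outside its ball. If $z$ and $z'$ lie in the balls of distinct indices $t$ and $s$, then
$$|g(z)|+|g(z')|\le\frac{r_t+r_s}2-d_{\mathcal Z}(z,z_t)-d_{\mathcal Z}(z',z_s)\le d_{\mathcal Z}(z,z').$$
So $g$ is 1-Lipschitz, and $e_k(\mu)\ge(\mu-\nu)(g)\ge\frac j{2K^2}\sum_tr_t$. □

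Put $I(\rho)=\mathbb E\,e_k(\hat\rho_K)$. Lemma 1 and the Lipschitz property of $e_j(\cdot)$ give
$$e_j\le\frac{2K}{j}I(\rho)+w_K,\qquad \eta_K\le\frac{2K}{j}I(\rho). \tag{8}$$
The function $e_k(\cdot)$ is 1-Lipschitz and vanishes on every $k$-shot context. Using it in (1) gives, for all $\mathbb P$ and $\mathbb Q$,
$$\mathbb E_{\rho\sim\mathbb Q}I(\rho)\le\mathcal W\big(\mathbb P^{(k)},\mathbb Q^{(K)}\big). \tag{9}$$
In particular, $I(\rho)\le\Delta$.

The lower bound needs two more lemmas. The first says that a small $\Delta$ forces $w_n$ to decrease slowly at every later length.

**Lemma 2.** *For every $n\ge k$, we have $w_n-w_{n+j}\le\frac K{n+j}\Delta$.*

*Proof.* Let $S'_{n-k}$ be the counting measure of an independent sample of size $n-k$, and put
$$F(\mu)=\mathbb E\Big\|\frac{K\mu+S'_{n-k}}{n+j}-\rho\Big\| .$$
This function is $\frac K{n+j}$-Lipschitz, and $\mathbb EF(\hat\rho_K)=w_{n+j}$. At $\mu=\hat\rho_k$, the fraction is a weighted empirical measure of $n$ i.i.d. points. Hence $\mathbb EF(\hat\rho_k)\ge w_n$ by (3), and the claim follows from (1). □

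The second says that $w_n$ does decrease unless nearest neighbors are far apart.

**Lemma 3.** *For every $K\ge2$, we have $w_{2^{22}K}\le\frac12w_K+36\,\eta_K$.*

*Proof.* Let $v_t=\delta_{Z_t}-\rho$, let $\epsilon_t$ be independent uniform signs, and put
$$\tilde w_n=\frac1n\,\mathbb E\Big\|\sum_{t\le n}\epsilon_tv_t\Big\|.$$
The symmetrization inequalities for independent centered vectors [Ledoux and Talagrand, 1991, Lemma 6.3] give $\frac12w_n\le\tilde w_n\le2w_n$. As in (3), $\tilde w_n$ is nonincreasing. By Jensen's inequality, $n\tilde w_n$ is nondecreasing; we give it the value $0$ at $n=0$. We will show that
$$\tilde w_{2n}\le0.9\,\tilde w_n+1.8\,\eta_{2n}\qquad(n\ge8). \tag{10}$$

**Step 1: Grouping.** Condition on $Z_1,\dots,Z_{2n}$, and let $r_t$ be their nearest-neighbor distances. Join each index to a nearest other index. These edges cover all indices and have total length at most $\sum_tr_t$. An inclusion-minimal subcover is a union of disjoint stars, each with at least two vertices.

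Move every point to the center of its star. The resulting vectors $v_t^*$ satisfy
$$\sum_t\|v_t-v_t^*\|\le\sum_tr_t .$$
Split each star into groups of size two or three. The vector $v_t^*$ is constant on each group.

**Step 2: A coupling in each group.** Let $\beta_t$ be independent Bernoulli$(1/2)$ variables. For one group, consider the laws of
$$\xi=\tfrac12\sum_t\epsilon_t\qquad\text{and}\qquad\zeta=\sum_t\beta_t\epsilon_t .$$
They admit a coupling with $\mathbb E[\zeta\mid\xi]=\frac54\xi$. The table gives its joint masses for $\xi\ge0$. The masses for $\xi<0$ are obtained by reversing both signs.

| Group size | Value of $\xi$ | Values of $\zeta$ | Joint masses | $\mathbb E[\zeta\mid\xi]$ |
|---|---|---|---|---|
| 2 | $1$ | $2,\ 1$ | $1/16,\ 3/16$ | $5/4$ |
| 2 | $0$ | $1,\ 0,\ -1$ | $1/16,\ 6/16,\ 1/16$ | $0$ |
| 3 | $3/2$ | $3,\ 2,\ 0$ | $1/64,\ 6/64,\ 1/64$ | $15/8$ |
| 3 | $1/2$ | $1,\ 0$ | $15/64,\ 9/64$ | $5/8$ |

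Use this coupling independently in each group. Jensen's inequality gives
$$\tfrac12\,\mathbb E_\epsilon\Big\|\sum_t\epsilon_tv_t^*\Big\|\le\tfrac45\,\mathbb E_{\beta,\epsilon}\Big\|\sum_t\beta_t\epsilon_tv_t^*\Big\| .$$
Replacing $v_t^*$ by $v_t$ on both sides costs at most $(\frac12+\frac25)\sum_tr_t$.

**Step 3: Averaging and iterating.** Average over the sample, and let $N=\sum_t\beta_t\sim\mathrm{Bin}(2n,\frac12)$. We obtain
$$n\tilde w_{2n}\le\tfrac45\,\mathbb E[N\tilde w_N]+1.8\,n\,\eta_{2n}.$$
The two monotonicity properties give $N\tilde w_N\le\max(N,n)\,\tilde w_n$. For $n\ge8$,
$$\mathbb E\max(N,n)\le n+\tfrac12\sqrt{n/2}\le\tfrac98n .$$
This proves (10).

Apply (10) twenty times, starting from $n=4K$. Since $0.9^{20}<1/8$, we get $\tilde w_{2^{22}K}\le\frac18\tilde w_{4K}+18\eta_K$. The symmetrization inequalities and $w_{4K}\le w_K$ finish the proof. □

*Proof of the lower bound in Theorem 1.* Put $\Lambda=\frac Kj\Delta$. Let $m$ be the least integer with $k+mj\ge2^{22}K$, so that $k+mj\le(2^{22}+1)K$. Summing Lemma 2 over $n=k,k+j,\dots,k+(m-1)j$ gives
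$$w_k-w_{2^{22}K}\le\Delta\sum_{l=1}^m\frac K{k+lj}\le\Delta\Big(1+\frac Kj\log(2^{22}+1)\Big)\le17\Lambda .$$

By (8) and (9), $\eta_K\le2\Lambda$. Lemma 3 then gives $w_{2^{22}K}\le\frac12w_k+72\Lambda$. Combining the two bounds yields $w_k\le178\Lambda$.

By (8) again, $e_j\le2\Lambda+w_k\le180\Lambda$. Hence $\Phi_{k,j}(\rho)\le358\,\Delta$. □

*Proof of Corollary 1.* Put $\omega=W_1(\rho,\rho')$ and $\Delta'=\mathcal W(\rho^{(k)},\rho'^{(K)})$. Drawing $K$ independent pairs from an optimal coupling of $\rho$ and $\rho'$ gives $\mathcal W(\rho^{(K)},\rho'^{(K)})\le\omega$. Thus $|\Delta'-\Delta|\le\omega$.

The test functions $F(\mu)=\mu(g)$, with $g$ 1-Lipschitz, give $\Delta'\ge\omega$. Hence
$$\tfrac13(\omega+\Delta)\le\Delta'\le\omega+\Delta .$$
Apply Theorem 1, noting that $\Delta=0$ when $j=0$. □

### A.3 Proofs of Section 4

*Proof of Theorem 2.* For fixed $\rho$, the function $\mu\mapsto\int V(y,f(\mu,x))\,d\rho(x,y)$ is $L_VL_{\mathcal F}$-Lipschitz. Applying Theorem 1 and averaging over $\rho$ gives
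$$|\mathcal R^V_{k,\mathbb P}(f)-\mathcal R^V_{K,\mathbb P}(f)|\le4L_VL_{\mathcal F}\,\mathbb E_{\rho\sim\mathbb P}\Phi_{k,j}(\rho).$$

Next draw $(\rho,\rho')$ from an optimal coupling of $\mathbb P$ and $\mathbb Q$. Draw the pair of queries $(z,z')$ and the $K$ pairs of context examples independently from an optimal coupling of $\rho$ and $\rho'$. By Assumptions 1 and 2, the two losses differ by at most
$$L_V\big((1+L_{\mathcal F})\,d_{\mathcal Z}(z,z')+L_{\mathcal F}\,W_1(\hat\rho_K,\hat\rho'_K)\big).$$
Both distances have conditional expectation at most $W_1(\rho,\rho')$. Therefore
$$|\mathcal R^V_{K,\mathbb P}(f)-\mathcal R^V_{K,\mathbb Q}(f)|\le L_V(1+2L_{\mathcal F})\,\mathcal W(\mathbb P,\mathbb Q).$$
Adding the two bounds proves the theorem. □

*Proof of Theorem 3.* Let $F$ be 1-Lipschitz on $\mathcal P(\mathcal Z)$. After adding a constant, it takes values in $[0,D]$. Put
$$h=\sqrt{(1+F/D)/8}\in[8^{-1/2},\,1/2].$$
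Since $D\ge1$, the function $h$ is 1-Lipschitz. The predictors $f_\pm(\mu,x)=\frac12\pm h(\mu)$ and $f_0=\frac12$ are therefore admissible. For every label $y$,
$$V(y,f_+)+V(y,f_-)-2V(y,f_0)=2h^2=\frac14+\frac{F}{4D}.$$
Take expectations under $(\mathbb P,k)$ and under $(\mathbb Q,K)$, and subtract. This gives
$$\frac1{4D}\Big|\int F\,d\mathbb P^{(k)}-\int F\,d\mathbb Q^{(K)}\Big|\le4\,\mathcal G(\mathbb P,k;\mathbb Q,K).$$
The first claim follows from (1). The second follows from Corollary 1 and Theorem 2, because the square loss on $[0,1]$ satisfies Assumption 1 with $L_V=2\sqrt2$. □

*Proof of Corollary 2.* We use three standard facts about $[0,1]^d$.

(a) The supremum of $w_n(\rho)$ over all $\rho$ has order $n^{-1/2}$ for $d=1$, order $\sqrt{\log(n+1)/n}$ for $d=2$, and order $n^{-1/d}$ for $d\ge3$. The uniform law attains these orders [Ajtai et al., 1984, Bobkov and Ledoux, 2021].

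(b) Every $\rho$ satisfies $e_j(\rho)\le C_dj^{-1/d}$. To see this, write $\rho$ as the image of a law on $[0,1]$ under a $1/d$-Hölder space-filling curve. Split that law at its quantiles into $j$ equal masses, carried by intervals whose lengths $l_a$ sum to at most one. By concavity, $e_j\le\frac{C_d}j\sum_al_a^{1/d}\le C_dj^{-1/d}$.

(c) If $\rho$ has density at most $B$, then any $n$ balls of radius $c_d(Bn)^{-1/d}$ have total mass at most $1/2$. Hence $e_j(\rho)\gtrsim j^{-1/d}$ and $\eta_K\gtrsim K^{-1/d}$, with constants depending on $d$ and $B$.

For part 1, note that $K\asymp k$. The upper bounds follow from Theorem 2 with (a) and (b). The lower bounds follow from Theorem 3 applied to the uniform task, with (a) and (c).

For part 2, facts (a) and (c) give $w_K\lesssim\eta_K$ for $\mathbb Q$-almost every task. The two inequalities in (8) then give
$$j^{-1/d}\lesssim e_j(\rho)\lesssim\frac KjI(\rho).$$
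Average over $\mathbb Q$, and apply (9) and Theorem 3.

For part 3, move each point to the center of a ball containing it, at cost at most $\tau$. Rounding the $q$ resulting masses to multiples of $1/j$ moves mass at most $q/j$. Hence $e_j\le\tau+Dq/j$. By Cauchy–Schwarz, the empirical measure of $k$ samples on $q$ points has expected total variation error at most $\sqrt{q/k}$. Hence $w_k\le2\tau+D\sqrt{q/k}$. Theorem 2 completes the proof. □

### A.4 Proofs of Section 5

*Proof of Proposition 1.* The upper bounds pass to any subclass. The lower bounds use only the predictors $f_\pm$ and $f_0$, which do not depend on the query. It therefore suffices to approximate any 1-Lipschitz $F:\mathcal P(\mathcal Z)\to[0,1]$ uniformly by 1-Lipschitz predictors of the form (2).

For finitely many points $z_i$, numbers $b_i$ and unit vectors $u_l$, the function
$$z\mapsto\min_i\Big(b_i+\max_l\langle u_l,z-z_i\rangle\Big)$$
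is a 1-Lipschitz ReLU network. Take the $z_i$ and $u_l$ in fine nets of $\mathcal Z$ and of the unit sphere, and set $b_i=g(z_i)$. This approximates any given 1-Lipschitz $g$ uniformly.

Fix $\varepsilon>0$. By the Arzelà–Ascoli theorem, there are finitely many such networks $g_1,\dots,g_N$ with
$$W_1(\mu,\nu)-\varepsilon\le\max_l(\mu-\nu)(g_l)\le W_1(\mu,\nu)\qquad\text{for all }\mu,\nu .$$
Let $(\nu_i)$ be a finite $\varepsilon$-net of $\mathcal P(\mathcal Z)$, and put
$$\tilde F(\mu)=\min_i\Big(F(\nu_i)+\max_l(\mu-\nu_i)(g_l)\Big).$$
Then $\tilde F$ is 1-Lipschitz and satisfies $F-\varepsilon\le\tilde F\le F+2\varepsilon$. It is also a ReLU network of the pooled features $\mu(g_l)$. Clipping it to $[0,1]$ preserves these three properties. The loss is Lipschitz, so the risks converge as $\varepsilon\to0$. □
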